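# ASYMPTOTICALLY SHARP SAMPLING EXPONENTS FOR BOUNDED-WIDTH ALGEBRAIC COMPLETION WITH FIBERS OBSERVED IN A SINGLE MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sørensen, Hendrikx and De Lathauwer complete a tensor of low multilinear rank from fibers in one mode by linear algebra alone. We ask how many fibers can be saved by more powerful algebra. The methods that we allow may solve small subproblems exactly and may eliminate globally among polynomials whose monomials involve few rows of the factor matrices. We call them methods of bounded width. They include Macaulay matrix and Gröbner basis computations of bounded degree.

Consider noiseless random fibers of a generic $n\times n\times S$ tensor of multilinear rank $(\lfloor\tau_1S\rfloor,\lfloor\tau_2S\rfloor,S)$, where $\tau_1\ge\tau_2>1$, and let $t=\lceil\tau_2\rceil$. We prove that, as $n\to\infty$ and then $S\to\infty$, the number of fibers needed in bounded width is $n^{\gamma+o(1)}$, with
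$$\gamma=2-\frac1t-\frac{t-\tau_2}{t\tau_1}.$$
In the same limit, the existing algorithm has exponent $2-1/\lceil\tau_1\rceil$. It is therefore optimal in this class if $\tau_1=\tau_2$ is an integer, and can be improved by a power of $n$ otherwise. The lower bound is not caused by a lack of uniqueness, and it does not apply to convex or spectral methods.

**Key words.** tensor, multilinear rank, completion, fiber sampling, polynomial calculus, lower bound.

## 1. Introduction

In many measurement campaigns, a tensor is acquired one fiber at a time, always along the same mode. Sørensen, Hendrikx and De Lathauwer [18] showed that the multilinear singular value decomposition (MLSVD) of such a tensor can be computed algebraically. Their algorithm collects null vectors of fully observed submatrices of two unfoldings and joins them in large linear systems. It needs no incoherence assumption, and its rank conditions certify that no other completion exists. The approach has since been extended to tensor trains [17].

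The submatrices must have the same rank as the unfolding. If the rank $R_3$ of the observed mode is smaller than $R_1$ and $R_2$, then each submatrix has to span several slices. Such submatrices are rare in a sparse random mask. This raises the question of whether the resulting cost belongs to the particular algorithm or to algebraic completion in general.

Earlier work on sampling patterns concerns mainly uniqueness [2, 12] or completion through local polynomial relations [14]. Hardness is known for worst-case matrix completion [13], and there are sum-of-squares lower bounds for noisy tensor completion from single entries [3]. The closest algebraic lower bounds concern the rank principle, which states that a fully known matrix of large rank has no short factorization [10, 11]. In particular, [10] obtains degree bounds by reduction from the pigeonhole principle. We are not aware of an earlier result that determines the sampling exponent of algebraic completion from fibers.

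Our contributions are the following. All of them concern exact data, independently sampled fibers, and ranks that are fixed as $n\to\infty$.

- We find the exact sampling exponent of the algorithm in [18] for generic tensors with $R_1\ge R_2>R_3$, under the best choice of submatrices (Theorem 3.1).
- We construct a core tensor for which sparse completion problems become triangular linear systems. For large proportional ranks, it wastes only a vanishing fraction of the parameters (Lemma 4.1).
- For such ranks, we prove a lower bound for all methods of width up to a small power of $n$. Below the threshold, they cannot exclude any value of any missing fiber (Theorem 2.2(i)).
- For generic tensors of such ranks, we attain this bound in constant width, up to an arbitrarily small error in the exponent (Theorem 2.2(ii)).

Several ideas are borrowed. The closure argument in section 5 is a version of the method of Alekhnovich and Razborov [1]; see [9] for a recent account. The local coloring is due to Cole and Vishkin [7]. Index boxes that are almost invariant under shifts are familiar from interference alignment [4]. The comparison of tangent spaces in section 6 follows Connelly's argument for global rigidity [8].

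Section 2 defines the problem and states the main result. Section 3 analyzes completion from submatrices. The core is constructed in section 4, and is used for the lower bound in section 5 and for the upper bound in section 6.

**Notation.** We write $[n]=\{1,\dots,n\}$. A core $\mathcal G\in\mathbb C^{R_1\times R_2\times S}$ is viewed as a bilinear map $\mathbb C^{R_1}\times\mathbb C^{R_2}\to\mathbb C^S$. The rows of the factor matrices $\mathbf A,\mathbf B$ are $\mathbf a_i,\mathbf b_j$.

A mask is viewed as a bipartite graph with edge set $E$. Its vertices are the *rows* $i$ and the *columns* $j$ of the mask. For a vertex set $U$, the number of edges within $U$ is $e(U)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The iterated logarithm is denoted by $\log^*$.

## 2. Algebraic completion of bounded width

### 2.1. Problem definition

Once the observed fibers span the mode-3 subspace, that mode can be compressed as in [18]. We therefore put $S=R_3$ and consider $\mathcal X\in\mathbb C^{n\times n\times S}$ with fibers
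$$\mathbf x_{ij}=\mathcal G(\mathbf a_i,\mathbf b_j).$$
Throughout, $S<R_2\le R_1\le R_2S$. The tensor is *generic* if the entries of $\mathbf A,\mathbf B,\mathcal G$ are algebraically independent over $\mathbb Q$. This has probability one under any absolutely continuous distribution. Each fiber is observed independently with probability $p=n^{-\alpha}$, where $0<\alpha<1$. Thus about $n^{2-\alpha}$ fibers are observed.

Introduce unknowns $\hat{\mathcal G},\hat{\mathbf a}_i,\hat{\mathbf b}_j$, and put $\hat{\mathbf x}_{ij}=\hat{\mathcal G}(\hat{\mathbf a}_i,\hat{\mathbf b}_j)$. The completions of multilinear rank at most $(R_1,R_2,S)$ are described by
$$\hat{\mathbf x}_{ij}-\mathbf x_{ij}=\mathbf 0\qquad (ij\in E).\tag{2.1}$$
The *width* of a monomial is the number of vertices whose unknowns occur in it. Core unknowns are not counted. The width of a polynomial is the largest width of its monomials.

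**Definition 2.1.** For $D\ge2$, let $\mathcal L_D$ be the smallest set of polynomials that contains the entries of the left sides of (2.1) and is closed under the following rules.

- **(R1)** Take any linear combination.
- **(R2)** Multiply by an unknown, provided that the result has width at most $D$.
- **(R3)** Given polynomials that involve only the core and a common set of at most $D$ vertices, derive any polynomial in the same unknowns that vanishes on their common complex zeros.

The tensor is *completable in width $D$* if $\mathcal L_D$ contains the entries of $\hat{\mathbf x}_{ij}-\mathbf x_{ij}$ for all $i,j$.

The number of steps is unrestricted, and a single polynomial may involve all $2n$ vertices. Since width is at most degree, $\mathcal L_D$ contains the row space of the Macaulay matrix of degree $D$. It also contains everything derived in degree $D$ by the polynomial calculus, which models Gröbner basis computations [6]. Rule (R3) covers repeated completion of entries from subtensors on at most $D$ vertices, as in the minor-by-minor method of [14].

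### 2.2. Main result

For real numbers $\tau_1\ge\tau_2>1$, define
$$\psi(\tau_1,\tau_2)=\frac1t+\frac{t-\tau_2}{t\tau_1},\qquad t=\lceil\tau_2\rceil .\tag{2.2}$$
We have $\psi(\tau_1,\tau_2)\le\psi(\tau_2,\tau_2)=1/\tau_2<1$.

**Theorem 2.2.** *Fix $\tau_1\ge\tau_2>1$ and $\varepsilon>0$. There is an $S_0$ such that the following holds for every fixed $S\ge S_0$ and $\alpha\in(0,1)$, with $R_1=\lfloor\tau_1S\rfloor$ and $R_2=\lfloor\tau_2S\rfloor$.*

*(i) If $\alpha\ge\psi(\tau_1,\tau_2)+\varepsilon$, then there is a $\delta>0$ such that w.h.p. the mask has the following property. For all observed values and every $ij\notin E$, no nonzero polynomial in the entries of $\hat{\mathbf x}_{ij}$ belongs to $\mathcal L_{\lfloor n^\delta\rfloor}$.*

*(ii) If $\alpha\le\psi(\tau_1,\tau_2)-\varepsilon$, then there is a $D$, independent of $n$, such that w.h.p. every generic tensor is completable in width $D$.*

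In case (i), a full Macaulay matrix that determines a missing fiber has degree above $\lfloor n^\delta\rfloor$, and hence at least $2^{\lfloor n^\delta\rfloor}$ columns. Table 2.1 compares the theorem with the algorithm in [18], using Theorem 3.1 below.

| $(\tau_1,\tau_2)$ | Algorithm 5.1 of [18] | Optimum in bounded width |
|---|---|---|
| $(2,2)$ | $3/2$ | $3/2$ |
| $(3,3)$ | $5/3$ | $5/3$ |
| $(3/2,3/2)$ | $3/2$ | $4/3$ |
| $(11/10,11/10)$ | $3/2$ | $12/11$ |
| $(4,3/2)$ | $7/4$ | $23/16$ |

*Table 2.1. Exponent of $n$ in the required number of fibers, in the limit $S\to\infty$.*

We use two standard probability bounds. First, the binomial tail bound gives
$$\Pr\big(\exists U:\ |U|=u,\ e(U)\ge xu\big)\le\Big(\frac{2\mathrm e n}{u}\Big)^u\Big(\frac{\mathrm e up}{x}\Big)^{xu}.\tag{2.3}$$
Second, consider a family of edge sets, and let $\mu$ be the expected number of its members that are contained in $E$. Janson's inequality [15, Theorem 2.18] states that
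$$\Pr(\text{no member is contained in }E)\le\exp(-\mu^2/\bar\Delta).\tag{2.4}$$
Here $\bar\Delta$ is the expected number of ordered pairs of members, possibly equal, that share an edge and are both contained in $E$.

### 2.3. Uniqueness

The obstruction in Theorem 2.2(i) is computational. We include a short counting argument to confirm this.

**Proposition 2.3.** *For every $\alpha\in(0,1)$, a given generic tensor is w.h.p. the only completion of multilinear rank at most $(R_1,R_2,S)$.*

*Proof.* Put $R=R_2$. A frontal slice has the form $\mathbf M=\mathbf P\mathbf Q^{\mathrm T}$, where any $R$ rows of either $n\times R$ factor are independent. Let $\mathbf M'$ have rank at most $R$ and agree with $\mathbf M$ on $E$.

By [16], $k$ polynomials of degree at most $d$ in $N$ variables have at most $\binom{kd+N}{N}$ zero patterns. Hence there are $\exp(O(n\log n))$ possible supports of $\mathbf M-\mathbf M'$. For any fixed $\eta>0$, w.h.p. the mask meets all those of size above $\eta^2n^2$. So the two matrices differ in at most $\eta^2n^2$ positions.

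Suppose that $R^2\eta^2+2R\eta<1$. A random choice then gives an $R\times R$ submatrix on which the matrices agree and whose full rows and columns each contain at most $\eta n$ differences. This submatrix is invertible. Normalizing the factors on it gives $\mathbf M'=\mathbf P'\mathbf Q'^{\mathrm T}$, where the factors differ from $\mathbf P,\mathbf Q$ on a set $U$ of at most $2R\eta n$ vertices.

A vertex of $U$ has fewer than $R$ neighbors outside $U$. W.h.p. all degrees are at least $np/2$, so $e(U)\ge np|U|/5$. For small $\eta$, summing (2.3) over $1\le u\le 2R\eta n$ shows that w.h.p. this forces $U=\emptyset$. ∎

## 3. Completion from fully observed submatrices

Consider fully observed submatrices of rank $R_2$ of the mode-2 unfolding, with mode-2 index sets $\omega\subseteq[n]$. Algorithms 4.1–4.3 of [18] rely on the space
$$\mathcal K=\{\mathbf z\in\mathbb C^n:\ \mathbf z_\omega\in\operatorname{range}(\mathbf B_\omega)\text{ for all these }\omega\}.$$
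The uniqueness condition (3.7) of [18] says that $\mathcal K=\operatorname{range}(\mathbf B)$. Mode 1 is analogous. For $\nu=1,2$, put
$$t_\nu=\lceil R_\nu/S\rceil,\qquad \beta_\nu=1-\Big(1-\frac1{t_\nu}\Big)\Big(1-\frac1{R_\nu+1}\Big).$$

**Theorem 3.1.** *Let $\mathcal X$ be generic. If $\alpha<\beta_\nu$, then w.h.p. some family of submatrices satisfies the uniqueness condition in mode $\nu$. If $\alpha>\beta_\nu$, then w.h.p. no family does. Moreover, if $\alpha<\beta_2$, then w.h.p. $\mathcal X$ is completable in width $R_2+t_2+1$.*

*Proof.* We treat mode 2 and omit the subscripts. The argument for mode 1 is the same. All ranks involved are the same for every generic tensor. Call $R+1$ columns together with $t$ common neighbors a *block*. By genericity, a block gives a submatrix of rank $R$.

Let $\alpha>\beta$. A fixed column $j$ lies in a block with probability at most $n^{R+t}p^{t(R+1)}=o(1)$. A submatrix of rank $R$ spans at least $t$ slices. If $j$ lies in no block, every $\omega$ containing $j$ therefore has exactly $R$ elements. The $j$th unit vector then belongs to $\mathcal K\setminus\operatorname{range}(\mathbf B)$.

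Let $\alpha<\beta$, and use all blocks. Suppose that $\mathbf z\in\mathcal K\setminus\operatorname{range}(\mathbf B)$ has support $T$ of minimum size $w$. Then $\mathbf z$ has Hamming distance $w$ from $\operatorname{range}(\mathbf B)$, and $w\le n-R$. No nonzero vector of $\operatorname{range}(\mathbf B)$ is supported in $T$. By minimality, the vectors of $\mathcal K$ supported in $T$ form a line. This line is specified by $T$ and $w-1$ sets $\omega$. Hence there are at most $n^{(R+2)w}$ candidates for it, in a list that does not depend on the mask.

Fix a candidate at distance $w$. Interpolation on any $R$ coordinates leaves at least $w$ disagreements. Thus at least $w\binom nR/(R+1)$ sets $\omega$ of size $R+1$ violate $\mathbf z_\omega\in\operatorname{range}(\mathbf B_\omega)$.

Apply (2.4) to the possible blocks on these sets. We have $\mu=\Omega(wn^{R+t}p^{t(R+1)})$. A given block shares $a$ columns and $c$ rows with $O(n^{R+1+t-a-c})$ others. Therefore
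$$\mu^2/\bar\Delta=\Omega\Big(w\min_{1\le a\le R+1,\ 1\le c\le t}n^{a+c-1}p^{ac}\Big)=\Omega(wn^{\beta-\alpha}),$$
because $(a+c-1)/(ac)=1-(1-1/a)(1-1/c)\ge\beta$. A union bound excludes all candidates.

It remains to bound the width. A block has a left null vector $\boldsymbol\lambda$, and its equations force $\operatorname{range}(\hat{\mathbf B}_\omega)=\operatorname{range}(\mathbf B_\omega)$. Rule (R3) gives $\boldsymbol\lambda^{\mathrm T}\hat{\mathbf B}_\omega$. Since $\mathcal K=\operatorname{range}(\mathbf B)$, rule (R1) gives every linear relation among the rows of $\mathbf B$.

W.h.p. every row $i$ of the mask has $R$ neighbors $j_1,\dots,j_R$. Write $\mathbf b_j=\sum_k\gamma_k\mathbf b_{j_k}$. From this relation, (R1) and (R2) give $\hat{\mathbf x}_{ij}-\sum_k\gamma_k\hat{\mathbf x}_{ij_k}$, and hence $\hat{\mathbf x}_{ij}-\mathbf x_{ij}$. ∎

*Discussion.* Algorithm 5.1 of [18] needs both modes. Its conditions on the third factor and the core hold generically once every row has $R_2$ neighbors. Its sampling exponent is therefore $2-\beta_1$, which tends to $2-1/\lceil\tau_1\rceil$. If $\tau_2$ is an integer, then $\beta_2>1/\tau_2=\psi(\tau_1,\tau_2)$. Theorem 3.1 thus proves Theorem 2.2(ii) in that case.

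## 4. A core that makes completion triangular

*Derivation.* A fiber imposes $S$ equations, while a row and a column of the mask supply $R_1$ and $R_2$ unknowns. We would like each vertex to solve almost as many equations as it has unknowns. The difficulty is that changing these unknowns disturbs the equations solved by its neighbors. We construct a core for which such disturbances never form a cycle.

Fix positive integers $m,r,s$. An *item* is a pair $(ij,\ell)$ with $ij\in E$ and $\ell\in[m]$. It represents a fraction $1/m$ of a fiber. An *assignment* gives some of the items to one of their endpoints, called the *owner*. Each row may own at most $r$ items, and each column at most $s$.

Put $\chi=6^{rs}$. A coloring $c_i\in[\chi]$ of the rows is *proper* if $c_i\ne c_{i'}$ whenever $i$ owns $(ij,\ell)$ and $j$ owns $(i'j,\ell)$. Given such a coloring, define the *shift* $\sigma_{j\ell}\in\{0,1\}^\chi$ to be zero exactly at the colors of the rows $i'$ for which $j$ owns $(i'j,\ell)$. Then
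$$(\sigma_{j\ell})_{c_i}=\begin{cases}1&\text{if $i$ owns }(ij,\ell),\\0&\text{if $j$ owns }(ij,\ell).\end{cases}\tag{4.1}$$

Fix Vandermonde vectors $\mathbf p_{i\ell}\in\mathbb C^s$, any $s$ of which are independent, and $\mathbf q_{j\ell}\in\mathbb C^r$, any $r$ of which are independent. For an integer $L\ge2$, give the vertices *payloads*
$$\mathbf y_i:[L+1]^\chi\to\mathbb C^r,\qquad \mathbf z_j:[L]^\chi\to\mathbb C^s.$$
Let $\pi_c$ exchange coordinates $1$ and $c$. For $\ell\in[m]$ and $h\in[L]^\chi$, consider the equation
$$\mathbf q_{j\ell}^{\mathrm T}\,\mathbf y_i(h+\sigma_{j\ell})+\mathbf p_{i\ell}^{\mathrm T}\,\mathbf z_j(\pi_{c_i}h)=x_{ij}(\ell,h).\tag{4.2}$$

These equations come from a single core. Define the *selectors*
$$\mathbf u_i=(\mathbf e_{c_i}\otimes\mathbf p_{i\ell})_{\ell\in[m]},\qquad \mathbf v_j=(\mathbf e_{\sigma_{j\ell}}\otimes\mathbf q_{j\ell})_{\ell\in[m]},$$
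where the $\mathbf e$'s are unit vectors indexed by colors and shifts. Their lengths are $k_1=m\chi s$ and $k_2=m2^\chi r$. The first term of (4.2) is a fixed bilinear form in $(\mathbf y_i,\mathbf v_j)$, and the second is a fixed bilinear form in $(\mathbf u_i,\mathbf z_j)$. Hence the left sides form $\mathcal G^\circ\big((\mathbf y_i,\mathbf u_i),(\mathbf z_j,\mathbf v_j)\big)$ for a core $\mathcal G^\circ$ of size
$$\big(r(L+1)^\chi+k_1\big)\times\big(sL^\chi+k_2\big)\times mL^\chi.\tag{4.3}$$
This core depends only on $m,r,s,L$. As $L\to\infty$, its dimensions approach the proportions $r:s:m$.

**Lemma 4.1.** *Fix an assignment and a proper coloring.*

*(i) For arbitrary right sides, the equations (4.2) of all assigned items have a solution. In this solution, the payload of a vertex is determined by the data and by the owned items, colors and shifts of the vertices reachable from it in at most $2L+1$ steps. A step leads from the owner of an item to its other endpoint.*

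*(ii) Suppose that every row owns exactly $r$ items and every column exactly $s$. If the right sides are zero and all $\mathbf y_i$ vanish outside $\{2,\dots,L\}^\chi$, then all payloads are zero.*

*Proof.* Give the vector $\mathbf y_i(g)$ the height $2g_{c_i}-1$, and the vector $\mathbf z_j(g)$ the height $2g_1$. All heights lie in $[2L+1]$. In (4.2), the column's vector has height $2h_{c_i}$. By (4.1), the row's vector has height $2h_{c_i}+1$ if the row is the owner, and $2h_{c_i}-1$ if the column is the owner. Thus the owner's vector is always the higher of the two.

Determine the vectors in order of increasing height. A vector $\mathbf y_i(g)$ occurs in at most one equation for each item owned by $i$. These at most $r$ equations have independent coefficient vectors $\mathbf q_{j\ell}$, and their other terms are already known. Take the solution of minimum norm. Treat $\mathbf z_j(g)$ in the same way. Every dependence lowers the height, which proves (i).

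In (ii), each $\mathbf y_i(g)$ with $g\in\{2,\dots,L\}^\chi$ occurs in exactly $r$ such equations, and each $\mathbf z_j(g)$ in exactly $s$. Induction on the height shows that all of them vanish. ∎

A proper coloring can be found from little information.

**Lemma 4.2** (Cole and Vishkin [7]). *Let $\Delta$ be fixed. A loopless digraph on $[n]$ of out-degree at most $\Delta$ has a coloring with $6^\Delta$ colors in which adjacent nodes differ. The color of a node can be computed by reading the out-neighbor lists of $O(\log^*n)$ nodes.*

*Proof.* For $k\in[\Delta]$, let $f(i)$ be the $k$th out-neighbor of $i$. Start with the node indices as colors. In each round, replace the color of $i$ by $2a+b$. Here $a$ is the lowest binary position at which the colors of $i$ and $f(i)$ differ, and $b$ is the digit of the color of $i$ at that position. Use $a=0$ if $f(i)$ is undefined.

The colors of $i$ and $f(i)$ remain different, and at most six colors remain after $O(\log^*n)$ rounds. The result at $i$ depends only on that many iterates of $f$. Combine the $\Delta$ colorings. ∎

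The constraints on a proper coloring form a loopless digraph of out-degree at most $rs$. Hence every assignment has a proper coloring.

## 5. The lower bound

We reduce to a covering problem in which vertices claim items. That problem is solvable on every small part of the mask, and Lemma 4.1 converts its solutions into factor matrices.

Let $t=\lceil\tau_2\rceil$. Choose $m,r,s$, depending only on $\tau_1,\tau_2,\varepsilon$, such that
$$s\le r,\qquad r/m<\tau_1,\qquad t-1<s/m<\tau_2,\qquad \psi_0:=\psi(r/m,s/m)<\psi(\tau_1,\tau_2)+\varepsilon.$$
Fix $\alpha'$ with $\psi_0<\alpha'<\alpha$. Apply (2.3) with $x=1/\alpha'$. For a sufficiently small $\delta'>0$ and $k=\lfloor n^{\delta'}\rfloor$, we obtain w.h.p.
$$e(U)\le|U|/\alpha'\qquad\text{whenever }|U|\le2k.\tag{5.1}$$
This is the only property of the mask used in this section.

### 5.1. Closed sets

Let $Y$ consist of $y_1$ rows and $y_2$ columns outside a vertex set $U$, and put $e(Y|U)=e(U\cup Y)-e(U)$. We say that $Y$ *overloads* $U$ if
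$$m\,e(Y|U)>ry_1+sy_2.$$
The set $U$ is *closed* if no set of at most $k$ vertices overloads it.

**Lemma 5.1.** *Intersections of closed sets are closed. Let $C_0=\alpha'/(\alpha'-\psi_0)$. If $|T|\le k/C_0$, then the smallest closed set $\operatorname{cl}(T)$ containing $T$ has at most $C_0|T|$ vertices. In particular, the empty set is closed.*

*Proof.* For $Y$ disjoint from $U\cap U'$, we have
$$e(Y\,|\,U\cap U')\le e(Y\setminus U\,|\,U)+e(Y\cap U\,|\,U').$$
This proves the first statement.

Let $Y$ be an inclusion-minimal set that overloads $U$, and write $e=e(Y|U)$. By minimality, each column of $Y$ has more than $s/m$ neighbors in $U\cup Y$, and hence at least $t$. Thus $y_2\le e/t$, and
$$|Y|<\frac{me}{r}+\Big(1-\frac sr\Big)y_2\le\Big(\frac1t+\frac{tm-s}{tr}\Big)e=\psi_0e.\tag{5.2}$$

Start from $U=T$ and repeatedly add a minimal overloading set of size at most $k$. As long as $|U|\le2k$, inequalities (5.1) and (5.2) give
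$$|U|-|T|\le\psi_0\,e(U)\le\psi_0|U|/\alpha'.$$
Hence $|U|\le C_0|T|\le k$, and the next set again has size at most $2k$. The process ends in a closed set of the required size. ∎

### 5.2. The covering problem

A *label* of a row is a set of at most $r$ incident items, which the row *claims*. A label of a column is a set of at most $s$ incident items. A labeling of $U$ is *valid* if every item with both endpoints in $U$ is claimed by at least one of them.

Consider complex functions on the set of all labelings of the mask. Let $\mathcal F_q$ be the span of those functions that depend on at most $q$ labels. Put $q_0=\lfloor k/C_0\rfloor$.

**Lemma 5.2.** *There is a linear map $\varphi$ on $\mathcal F_{q_0}$ with $\varphi(1)\ne0$ and the following properties.*

*(a) If $f$ depends only on a set $T$ with $|T|\le q_0$ and vanishes on its valid labelings, then $\varphi(f)=0$.*

*(b) If $f\in\mathcal F_q$, $g\in\mathcal F_{q'}$, $q+q'\le q_0$ and $\varphi(f)=0$, then $\varphi(fg)=0$.*

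*Proof.* Let $\mathscr C$ be the family of closed sets of size at most $k$, and let $U\subseteq W$ belong to $\mathscr C$. Consider the items that lie within $W$ but not within $U$. Closedness of $U$ is Hall's condition for giving each of them to an endpoint in $W\setminus U$, within the capacities $r$ and $s$. Consequently,

$(*)$ *one fixed labeling of $W\setminus U$ extends every valid labeling of $U$ to a valid labeling of $W$.*

Let $O_U$ be the space of functions on the valid labelings of $U$. By $(*)$, the natural map $O_U\to O_W$ is injective, and we regard it as an inclusion. Choose a complement $N_U$ in $O_U$ of the sum of the $O_{U'}$ over closed $U'\subsetneq U$. We claim that
$$O_W=\bigoplus_{U\subseteq W,\ U\in\mathscr C}N_U.\tag{5.3}$$

The spaces span by induction. Suppose that $\sum h_U=0$ with $h_U\in N_U$, and take an inclusion-maximal $U$ with $h_U\ne0$. Fix the labels on $W\setminus U$ as in $(*)$. Every other nonzero term $h_{U'}$ becomes an element of $O_{U\cap U'}$, where $U\cap U'$ is a proper closed subset of $U$. This contradicts the choice of $N_U$ and proves (5.3).

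We obtain compatible injections $\iota_W:O_W\to\bigoplus_{U\in\mathscr C}N_U$. If $f$ depends only on $T$, with $|T|\le q_0$, put
$$\varphi(f)=\iota_{\operatorname{cl}(T)}(f).$$
To see that this defines a linear map, choose for each vertex a basis of the functions of its label that contains the constant $1$. Define $\varphi$ on the resulting product basis of $\mathcal F_{q_0}$. Compatibility then gives the displayed formula for every $f$ and $T$. Property (a) follows, and $\varphi(1)=\iota_\emptyset(1)\ne0$.

For (b), we may assume that $g$ depends on a single set $T'$ of size at most $q'$. Consider the closed sets $U$ contained in $\operatorname{cl}(T)$ for some $|T|\le q$. On the direct sum of their spaces $N_U$, define a linear map by
$$M_g(h)=\iota_{\operatorname{cl}(U\cup T')}(hg)\qquad(h\in N_U).$$
The closure lies in $\mathscr C$ because it is contained in $\operatorname{cl}(T\cup T')$.

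If $f$ depends only on $T$, decompose it by (5.3) and multiply by $g$ in $O_{\operatorname{cl}(T\cup T')}$. This gives $\varphi(fg)=M_g(\varphi(f))$. By linearity, the identity holds on all of $\mathcal F_q$, which proves (b). ∎

### 5.3. Proof of Theorem 2.2(i)

Take $L=\lceil(S/m)^{1/\chi}\rceil$. For all sufficiently large $S$,
$$mL^\chi\ge S,\qquad R_1>r(L+1)^\chi+k_1,\qquad R_2>sL^\chi+k_2.$$
We pad the data with zeros when solving (4.2) and afterwards discard the surplus output coordinates.

*The substitution.* Every labeling defines an assignment. An item claimed by its row belongs to that row, and an item claimed only by its column belongs to that column. Color the rows by Lemma 4.2 and solve (4.2) by Lemma 4.1(i). This produces a vector for every vertex. These vectors satisfy (2.1), with the fixed core $\mathcal G^\circ$, on every edge all of whose items are claimed.

The owned items of a vertex can be found from $O(1)$ labels. Lemma 4.1(i) involves $O(1)$ vertices, since $r,s,L$ do not depend on $n$. Hence the vector of any vertex is computed by a decision tree that reads at most $q=O(\log^*n)$ labels, including the label of that vertex.

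Fix $i_0j_0\notin E$ and $\boldsymbol\xi\in\mathbb C^S$. Append one coordinate to all vectors, equal to $1$ at $i_0$ and $j_0$ and to $0$ elsewhere. Extend the core by $\boldsymbol\xi$ times the product of the two new coordinates. This adds $\boldsymbol\xi$ to the fiber $i_0j_0$ and changes no other fiber. Finally, pad with zeros to the dimensions $R_1,R_2$.

Substituting these values for the unknowns maps each polynomial $f$ to a function $f^*$ of the labeling. If $f$ has width at most $D$, then $f^*\in\mathcal F_{Dq}$.

*The rules.* Let $2Dq\le q_0$. We show by induction that
$$\varphi(f^*)=0\qquad(f\in\mathcal L_D).\tag{5.4}$$

Let $f$ be an equation of the edge $ij$. Then $f^*$ is a combination of leaf indicators of a decision tree for the two vectors. A leaf has a nonzero coefficient only if its labeling of $\{i,j\}$ is invalid. Lemma 5.2(a) gives (5.4).

Rule (R1) preserves (5.4) by linearity, and (R2) preserves it by Lemma 5.2(b).

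For (R3), let $f$ be derived from $f_1,\dots,f_w$ on a set $U$ of at most $D$ vertices. Take a decision tree of depth at most $Dq$ that computes all vectors on $U$. Consider a leaf with indicator $g$ on which $f^*\ne0$. Some $f_\nu^*$ has a constant value $c\ne0$ on this leaf. By Lemma 5.2(b),
$$c\,\varphi(g)=\varphi(f_\nu^*g)=0.$$
Summing over the leaves gives $\varphi(f^*)=0$.

*The missing fiber.* Suppose that $P(\hat{\mathbf x}_{i_0j_0})\in\mathcal L_D$ for a nonzero polynomial $P$. We have $\hat{\mathbf x}_{i_0j_0}^*=\mathbf w+\boldsymbol\xi$, where $\mathbf w$ does not depend on $\boldsymbol\xi$. By (5.4), $\varphi(P(\mathbf w+\boldsymbol\xi))=0$ for every $\boldsymbol\xi$. As a polynomial in $\boldsymbol\xi$, this expression has highest homogeneous part $P_{\mathrm{top}}(\boldsymbol\xi)\varphi(1)$, which is nonzero. This is a contradiction.

For any $\delta<\delta'$ and large $n$, the choice $D=\lfloor n^\delta\rfloor$ satisfies $2Dq\le q_0$. ∎

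## 6. A matching completion method

It remains to prove Theorem 2.2(ii) when $\tau_2$ is not an integer. We replace fully observed submatrices by a fixed sparse pattern. Let $t=\lceil\tau_2\rceil\ge2$. This time, choose $m,r,s$ such that
$$s\le r,\qquad r/m>\tau_1,\qquad \tau_2<s/m<t,\qquad \psi(r/m,s/m)>\psi(\tau_1,\tau_2)-\varepsilon.$$
Put $d=tm-s$, so that $0<d<m$, and let
$$\rho_0=\frac{tr}{r+d}=\frac1{\psi(r/m,s/m)}>1.$$
Fix $\rho$ with $\rho_0<\rho<1/\alpha$.

### 6.1. The pattern

For a bipartite graph, let $\theta=(\mathbf a_i,\mathbf b_j)$ collect the vectors at its vertices. The Jacobian with the core held fixed is
$$\mathbf J(\mathcal G,\theta):(\dot{\mathbf a},\dot{\mathbf b})\longmapsto\big(\mathcal G(\dot{\mathbf a}_i,\mathbf b_j)+\mathcal G(\mathbf a_i,\dot{\mathbf b}_j)\big)_{ij},$$
where $ij$ runs over the edges. Its kernel contains the *scaling vector* $(\mathbf a,-\mathbf b)$. We call the graph *rigid* if the kernel has dimension one for generic $(\mathcal G,\theta)$.

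**Lemma 6.1.** *Let $S$ be sufficiently large in terms of $m,r,s,\tau_1,\tau_2$. A connected graph is rigid if it has an assignment in which every row owns exactly $r$ items and every column exactly $s$.*

*Proof.* It suffices to find one point $(\mathcal G,\theta)$ with a one-dimensional kernel. Take $L=\lfloor((S-k_1k_2)/m)^{1/\chi}\rfloor$. For large $S$,
$$0\le R_1-k_1\le r(L-1)^\chi,\qquad 0\le R_2-k_2\le sL^\chi.$$
Restrict the payloads in $\mathcal G^\circ$ to $R_1-k_1$ and $R_2-k_2$ coordinates, with $\mathbf y_i$ supported in $\{2,\dots,L\}^\chi$. Append the outputs $\mathbf u_i\otimes\mathbf v_j$, and pad the output with zeros to length $S$.

Choose the selectors from a proper coloring, and set all payloads to zero. At this point, the first block of the linearized system is the homogeneous system (4.2) in $\dot{\mathbf y},\dot{\mathbf z}$. These vanish by Lemma 4.1(ii). The second block reads
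$$\dot{\mathbf u}_i\otimes\mathbf v_j+\mathbf u_i\otimes\dot{\mathbf v}_j=\mathbf 0.$$
The selectors are nonzero and the graph is connected. Hence $\dot{\mathbf u}_i=c\mathbf u_i$ and $\dot{\mathbf v}_j=-c\mathbf v_j$ for a single scalar $c$. ∎

For generic $\mathcal G$, we repeatedly use that
$$\mathcal G(\mathbf a,\cdot)=0\ \Rightarrow\ \mathbf a=\mathbf 0,\qquad \mathcal G(\cdot,\mathbf b)=0\ \Rightarrow\ \mathbf b=\mathbf 0.\tag{6.1}$$

**Lemma 6.2.** *For $S$ as in Lemma 6.1, there is a finite bipartite graph $H$ containing a path, called the spine, from a row $i_0$ to a column $j_0$, with the following properties.*

*(a) Every spine vertex has at least $R_1$ neighbors.*

*(b) The graph $H$ is rigid, and so is $H-v$ for every spine vertex $v$.*

*(c) Every vertex set $Y$ avoiding $i_0,j_0$ satisfies $e(Y\cup\{i_0,j_0\})\le\rho|Y|$.*

*Proof.* We first construct a multigraph with $d$ rows and $r$ columns. Divide a sequence of $rd$ tokens into $d$ intervals of length $r$, one for each row. Divide the same sequence into $r$ intervals of length $d$, one for each column. Since $d\le r$, a column shares tokens with at most two rows. Join it to these rows, and add further edges, possibly parallel and carrying no tokens, until its degree is $t$.

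On an edge carrying $\nu\le d<m$ tokens, give $\nu$ items to the row and all others to the column. Each row then owns $r$ items, and each column owns $tm-d=s$.

Next, split a unit weight on each edge by giving $\nu t/(r+d)$ to the row and the rest to the column. This is possible because $(t-1)d<(t-1)m<s\le r$. Every vertex receives total weight $\rho_0$.

The assignment and the weights both pass to a connected component and to its covering graphs. A component contains a cycle, since $\rho_0>1$. Free groups are residually finite, so it has finite connected covers $H_0$ of arbitrarily large girth. These covers are rigid by Lemma 6.1. The weights show that $e(Y)\le\rho_0|Y|$ for every vertex set $Y$ of $H_0$.

Take a new path of odd length $\kappa\ge3$ with $\kappa/(\kappa-1)\le\rho$ as the spine. Put $w=(\kappa+1)R_1$ and $g=\lceil w/(\rho-\rho_0)\rceil$. Join each spine vertex to $R_1$ vertices of the opposite type in $H_0$, called *anchors*. The covers have bounded degree and unbounded size. We can therefore arrange that the girth of $H_0$ and all distances between the $w$ anchors exceed $g$. This defines $H$ and gives (a).

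For (b), subtract a multiple of the scaling vector from a kernel vector so that it vanishes on $H_0$. The vectors at the anchors of a spine vertex span their space, because $R_1\ge R_2$. By (6.1), the kernel vector also vanishes at each spine vertex that is present.

For (c), consider a component $Y'$ of the subgraph induced by $Y$ in $H_0$. Count its edges together with the edges from its anchors to the spine. If $|Y'|\le g$, it is a tree with at most one anchor, and the count is at most $|Y'|$. Otherwise the count is at most $\rho_0|Y'|+w\le\rho|Y'|$.

Finally, $y$ interior spine vertices and the two ends span at most $y$ spine edges, unless $y=\kappa-1$. In that case they span $\kappa\le\rho y$ edges. ∎

### 6.2. Uniqueness on the pattern

Rigidity concerns only infinitesimal changes with a known core. We must also exclude distant solutions and other cores, including degenerate ones. Let $H^+$ be the disjoint union of $N=R_1R_2S+1$ copies of $H$. Its *roots* are the vertices $i_0,j_0$ of the first copy.

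**Theorem 6.3.** *Let $(\mathcal G,\theta)$ be generic on $H^+$. If $(\mathcal G',\theta')$ gives the same fibers on all edges of $H^+$, then*
$$\mathcal G'(\mathbf a'_{i_0},\mathbf b'_{j_0})=\mathcal G(\mathbf a_{i_0},\mathbf b_{j_0}).$$

*Proof.* Call a copy of $H$ *good* if the entries of $\theta$ on that copy are algebraically independent over $\mathbb Q(\mathcal G,\mathcal G')$. Adjoining the entries of $\mathcal G'$ lowers the transcendence degree of $\theta$ by at most $R_1R_2S<N$. Hence a good copy exists.

First, on a good copy,
$$\operatorname{range}\mathbf J(\mathcal G,\theta)=\operatorname{range}\mathbf J(\mathcal G',\theta').\tag{6.2}$$
Indeed, each partial derivative with respect to an entry of $\theta$ on this copy extends to a derivation of $\mathbb C$ that vanishes on $\mathbb Q(\mathcal G,\mathcal G')$. Applying these derivations to $\mathcal G(\mathbf a_i,\mathbf b_j)=\mathcal G'(\mathbf a'_i,\mathbf b'_j)$ shows that the left space is contained in the right one. The Jacobian has its maximal rank at the generic point, so the spaces are equal.

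Second, let $i$ be a row on the spine of this copy. Apply $\mathbf J(\mathcal G',\theta')$ to the vector that equals $\mathbf a$ at $i$ and vanishes elsewhere. The result is supported on the edges at $i$. By (6.2), it has a preimage under $\mathbf J(\mathcal G,\theta)$. Since $H-i$ is rigid, subtracting a multiple of the scaling vector makes this preimage vanish outside $i$. Hence there is a matrix $\mathbf T_1$ with
$$\mathcal G'(\mathbf a,\mathbf b'_j)=\mathcal G(\mathbf T_1\mathbf a,\mathbf b_j)\qquad\text{for all }\mathbf a\text{ and all neighbors $j$ of $i$}.\tag{6.3}$$

By (6.2), the kernel of $\mathbf J(\mathcal G',\theta')$ has dimension one. It is spanned by $(\mathbf a',-\mathbf b')$, which is nonzero at every vertex because the data fibers are nonzero. No nonzero kernel vector is therefore supported at $i$ alone. It follows that $\mathbf T_1$ is invertible.

Choose $R_2$ neighbors of $i$, and define $\mathbf T_2$ by $\mathbf T_2\mathbf b_j=\mathbf b'_j$ on them. Then
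$$\mathcal G'(\mathbf a,\mathbf T_2\mathbf b)=\mathcal G(\mathbf T_1\mathbf a,\mathbf b)\qquad\text{for all }\mathbf a,\mathbf b.\tag{6.4}$$
By (6.1), $\mathbf T_2$ is invertible too. Replace $(\mathcal G',\mathbf a',\mathbf b')$ by $(\mathcal G,\mathbf T_1\mathbf a',\mathbf T_2^{-1}\mathbf b')$ on all of $H^+$. This changes no fiber. We may thus assume that $\mathcal G'=\mathcal G$.

Third, every copy is now good, including the one with the roots. Apply the preceding argument to any row $i$ on its spine. By (6.4), the vector $(\mathbf T_1\mathbf a,-\mathbf T_2\mathbf b)$ lies in the kernel of $\mathbf J(\mathcal G,\theta)$. Since $H$ is rigid and its row and column vectors span their spaces, both matrices equal the same multiple $c\ne0$ of the identity.

Equations (6.3) and (6.1) give $\mathbf b'_j=c\mathbf b_j$ for every neighbor $j$ of $i$. The observed fibers then give $\mathbf a'_i=\mathbf a_i/c$. The symmetric argument applies to each column on the spine. Consecutive spine vertices are neighbors, so the same $c$ applies along the entire spine. In particular, $\mathbf a'_{i_0}=\mathbf a_{i_0}/c$ and $\mathbf b'_{j_0}=c\mathbf b_{j_0}$. ∎

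### 6.3. Algorithm and proof of Theorem 2.2(ii)

**Algorithm 6.1.** Completion from a fixed sparse pattern.

> **Input:** the mask and the observed fibers.
> **Output:** the missing fibers.
> For each $ij\notin E$:
> 1. Find a copy of $H^+$ in the mask with roots $i$ and $j$.
> 2. Eliminate the unknowns from the equations (2.1) on this copy, and return the unique value of $\hat{\mathbf x}_{ij}$.

*Proof of Theorem 2.2(ii).* Section 3 covers integer $\tau_2$. Otherwise, fix $i,j$ and apply (2.4) to the possible copies of $H^+$ with these roots. Property (c) of Lemma 6.2 also holds for $H^+$. Thus two copies with $y$ common nonroot vertices share at most $\rho y$ edges. Grouping the pairs by $y$ gives
$$\frac{\bar\Delta}{\mu^2}=O\Big(\sum_{y=1}^{|V(H^+)|}n^{-y}p^{-\rho y}\Big)=O\big(n^{-(1-\alpha\rho)}\big).$$
Since $\alpha\rho<1$, a union bound shows that w.h.p. a copy exists for all $n^2$ pairs $i,j$. By Theorem 6.3, rule (R3) derives $\hat{\mathbf x}_{ij}-\mathbf x_{ij}$ from this copy. The width is $D=|V(H^+)|$, which does not depend on $n$. ∎

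*Discussion.* Algorithm 6.1 searches for a fixed graph and solves systems of fixed size. It therefore uses polynomially many exact arithmetic operations and zero tests. Both $S_0$ and $H^+$ are very large, so the algorithm establishes the exponent but is not intended for numerical use.

## 7. Conclusion

For large proportional ranks, we have determined the sampling exponent of bounded-width algebraic completion from random fibers. For multilinear rank $(\lfloor\tau S\rfloor,\lfloor\tau S\rfloor,S)$ with $\tau>1$, the limiting exponent is $2-1/\tau$, while the algorithm of [18] gives $2-1/\lceil\tau\rceil$. In this balanced case, rounding up to a whole number of slices is the only loss in the limiting exponent that methods of bounded width can remove.

The exact optimal exponent at a given small $S$ remains open. The lower bound concerns deductions from (2.1) by the rules of Definition 2.1. It does not cover methods that use additional assumptions on the unknown factors. In particular, incoherent frontal slices can be recovered from nearly linearly many observations by convex optimization [5].
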